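# On the Price of Polynomial Time in Fixed-Confidence Policy Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elimination makes identification cheap when the ways of being wrong split into a few simple pieces. For policy identification in a tabular Markov decision process with $S$ states, the natural decomposition has one piece per policy. The algorithms whose finite-confidence guarantees approach the instance-dependent lower bound $C\log(1/\delta)$ enumerate these pieces, and the guarantees of the efficient ones can miss it by a factor of order $S$. We show that the best factor attainable in polynomial time is $\sqrt S$. (1) An implicit elimination algorithm, which solves one linear program per phase, finds an $\varepsilon$-optimal policy in $C(\sqrt S\log(1/\delta)+S)$ episodes, up to horizon factors, logarithms and a term of order $1/\varepsilon$. (2) Unless NP has randomized quasi-polynomial-time algorithms, no polynomial-time algorithm improves the exponent $1/2$, even with two actions, a polylogarithmic horizon and known transitions. (3) With unlimited computation the factor $\sqrt S$ disappears, while the additive $S$ remains necessary. The hardness proof rests on a locally evaluated hash tree whose collision probability is nearly optimal although its key is no longer than its output.

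## 1 Introduction

In fixed-confidence identification, a learner gathers noisy observations until it can answer a question about its environment with error probability at most $\delta$. It spends two resources, samples and computation. For the best arm of a bandit these do not conflict, since efficient algorithms approach the instance-dependent lower bound [1, 2, 3]. Tirinzoni and Degenne [4] showed how to exploit a structure behind this. If the environments in which an answer is wrong form a few simple *pieces*, these can be eliminated one by one, which saves computation and preserves the sample complexity guarantees. Their method covers Top-$m$ and thresholding problems, although both have exponentially many answers.

Policy identification in a tabular Markov decision process (MDP) is a basic problem for which no such short list is available. With $S$ states, $A$ actions and horizon $H$, there is one piece for each of the $A^{SH}$ policies.

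Algorithms with finite-confidence, instance-dependent guarantees for this problem fall into two groups. PEDEL [5] and its refinement by Narang et al. [6] come close to the lower bound of Al-Marjani, Tirinzoni and Kaufmann [7], but they enumerate all policies. MOCA [8] and PRINCIPLE [9] run in polynomial time, but their bounds can be larger by a factor of order $S$. Efficient near-optimality is known for deterministic transitions [10], and [7] asks whether it is possible in general. Kone and Jamieson [11] recently gave an asymptotically optimal posterior sampling method with cheap iterations. Its guarantee concerns the limit $\delta\to0$ on a fixed MDP with a unique optimal policy. On the negative side, Boone and Maillard [12] showed that the *regret* lower bound of a communicating MDP is hard to compute. None of these results says how many samples an efficient learner must give up.

In this paper we determine that loss. We prove that (1) a polynomial-time algorithm loses only $\sqrt S$ in the coefficient of $\log(1/\delta)$, up to horizon and logarithmic factors, without knowing the transitions; (2) under a standard worst-case assumption, every polynomial-time algorithm loses $S^{1/2-o(1)}$ on some instances; (3) on those same instances, an exponential-time algorithm has coefficient within $S^{o(1)}$ of the lower bound. This answers the question of [7] with a tight exponent.

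### 1.1 Fixed-confidence policy identification

Episodes start in a fixed state $s_1$, and $A\ge2$. Let $\mathcal X$ be the set of the $K=SAH$ triples $x=(h,s,a)$. Playing $x$ yields a reward with law $\mathcal N(r(x),1)$, where $r(x)\in[0,1]$, and an independent next state with law $P(\cdot\mid x)$. Both $r$ and $P$ are unknown unless we say otherwise.

Let $\Pi$ be the set of deterministic Markov policies. The *occupancy* $p^\pi(x)$ is the probability that $\pi$ plays $x$, and $\Omega$ is the convex hull of $\{p^\pi:\pi\in\Pi\}$. Fix an optimal policy in $\Pi$, with occupancy $p^\star$, and let $\Delta(\pi)=\langle p^\star-p^\pi,r\rangle$. An algorithm plays episodes, stops after $\tau$ of them, and returns a possibly randomized policy $\hat\pi$.

**Definition 1.1.** An algorithm is *$(\varepsilon,\delta)$-correct* if $\mathbb P(\tau<\infty,\ \Delta(\hat\pi)>\varepsilon)\le\delta$ on every MDP.

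**Definition 1.2.** A *polynomial-time* algorithm is a randomized Turing machine, reading digits of the rewards on demand, with the following property. For each $T$, with probability at least $0.99$, the number of steps it takes before stopping or starting episode $T+1$ is bounded by a fixed polynomial in its input length, $K$, $T$, $\log(1/\delta)$ and, if $\varepsilon>0$, $1/\varepsilon$.

For $n\in\mathbb R_+^{\mathcal X}$ write $\|d\|_{1/n}^2=\sum_x d(x)^2/n(x)$. Throughout, $0/0=0$ and $c/0=\infty$ for $c>0$. Our benchmark is

$$
C=C(M,\varepsilon):=\min_{\rho\in\Omega}\ \max_{\pi\in\Pi}\ \frac{\|p^\pi-p^\star\|_{1/\rho}^2}{(\Delta(\pi)+\varepsilon)^2}. \tag{1}
$$

By the triangle inequality, $C$ is within a factor 2 of the constant in the asymptotic lower bound of [7, Theorem 1]. Appendix A proves the following variant of that bound for our class of bounded means.

**Proposition 1.3.** Let $\varepsilon>0$ and $\delta<1/4$. On an MDP with means in $[1/4,3/4]$, every $(\varepsilon,\delta)$-correct algorithm satisfies
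$$\mathbb E[\tau]\ge\big(C/5-16K^2/\varepsilon\big)\log\frac1{4\delta}.$$

### 1.2 Distances to alternative pieces

With known transitions, the problem is a Gaussian bandit with $K$ arms and a constraint on the sampling proportions. The piece attached to $\pi$ is the half-space of mean vectors under which $\pi$ beats the optimal policy. After $n(x)$ samples of each arm, its Kullback–Leibler distance from the truth is $\Delta(\pi)^2/(2\|p^\pi-p^\star\|_{1/n}^2)$. Finding the closest piece therefore means maximizing a Euclidean norm over policies, whereas dynamic programming maximizes linear functions.

We will show that it suffices to control a *nonnegative* vector $y$ with at most $SH$ nonzero entries. For such vectors $\|y\|_1$ is linear and $\|y\|_\infty$ is a maximum of few linear functions. Moreover,

$$
\|y\|_2^2\le\|y\|_1\|y\|_\infty\le\sqrt{SH}\,\|y\|_2^2 .
$$

Section 2 turns this relaxation into an algorithm. Section 3 shows that no efficient method does essentially better.

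## 2 Implicit elimination in polynomial time

**A lower model.** We first learn a rough, sub-stochastic model $\hat P$. Its occupancies are denoted $\hat p^\pi$ and their convex hull $\hat\Omega$. Multiplicatively accurate models of this kind appear, for example, in [13].

**Lemma 2.1.** Let $\kappa,\eta\in(0,1)$ and $\iota\ge1$. A polynomial-time procedure plays at most $K\lceil16H^2S^2\iota/(\kappa\eta)\rceil$ episodes and returns a sub-stochastic $\hat P$ such that, with probability at least $1-3KSe^{-\iota}$,

$$
\hat P\le P\qquad\text{and}\qquad(1-\kappa)p^\pi(x)-\eta\le\hat p^\pi(x)\le p^\pi(x)\quad\text{for all }\pi\in\Pi,\ x\in\mathcal X. \tag{2}
$$

Let $u(x)=\max_\pi\hat p^\pi(x)$, attained by $\pi^x\in\Pi$. Both are computed by dynamic programming.

**Tolerances in place of active sets.** The algorithm keeps a reference policy $\hat\pi$ and local gaps $\hat\Delta(x)\ge0$ that vanish on the actions of $\hat\pi$. These define a gap estimate $\hat\Delta(\pi)=\sum_x\hat p^\pi(x)\hat\Delta(x)$ for all policies at once. A phase of accuracy $\varepsilon_j$ evaluates $\pi$ only up to the tolerance $W(\pi)=\hat\Delta(\pi)+\varepsilon_j$. Once a policy is known to be bad, its tolerance stops shrinking, and this plays the role of elimination.

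Gap-weighted designs come from [14], implicit policy elimination from [9], and the use of a reference policy from [6]. The new step is the design (3), made possible by estimating advantages only on triples that deviate from $\hat\pi$.

**Algorithm 1.** Given $\varepsilon,\delta\in(0,1)$, set

$$
J=\lceil\log_2(H/\varepsilon)\rceil,\quad \varepsilon_j=2^{J-j}\varepsilon,\quad \iota=\lceil\log(6KSJ/\delta)\rceil,\quad k=\lceil\sqrt{SH}\rceil,
$$
$$
\kappa=\frac1{224H},\quad \eta=\frac{\varepsilon}{64K^2H},\quad \Lambda=2^{15}H^2k\big(\iota+k\lceil\log 3K\rceil\big).
$$

Compute $\hat P$ by Lemma 2.1. Start from any $\hat\pi\in\Pi$ and $\hat\Delta\equiv0$. For $j=0,\dots,J-1$:

1. *Design.* Let $D=\{x=(h,s,a):a\ne\hat\pi_h(s),\ u(x)\ge K\eta\}$. Use the linear program of Lemma B.1 to find $T$ and $n\in T\hat\Omega$ such that the vectors $y^\pi=(\hat p^\pi(x)/\sqrt{n(x)})_{x\in D}$ satisfy
$$
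\|y^\pi\|_\infty\le W(\pi)\quad\text{and}\quad\|y^\pi\|_1\le kW(\pi)\qquad\text{for all }\pi\in\Pi. \tag{3}
$$
2. *Exploration policy.* Set $n'=\Lambda n+\frac{8\iota}{K\eta}\sum_{x\in\mathcal X}\hat p^{\pi^x}$ and $T'=\Lambda T+8\iota/\eta$. Let $\bar\pi$ choose $a$ at $(h,s)$ with probability proportional to $n'(h,s,a)$, or arbitrarily if these all vanish.
3. *Sampling.* For each $h$, play two batches of $\lceil2T'\rceil$ episodes. Each episode follows $\bar\pi$ up to stage $h$, where it is in some state $s$ and draws $a$ from $\bar\pi$. Its *label* is $(h,s,a)$. It then plays $a$ in the first batch and $\hat\pi_h(s)$ in the second, and follows $\hat\pi$ afterwards.
4. *Estimation.* For $x\in D$, average the total reward from stage $h$ onwards over the episodes labelled $x$ in each batch. Let $\hat\alpha(x)$ be the first average minus the second, computed to precision $\varepsilon/(32H)$. Set $\hat\alpha=0$ outside $D$.
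5. *Update.* Run backward induction with transitions $\hat P$ and rewards $\hat\alpha$, obtaining $\hat Q$ and $\hat V$. Let $\hat\pi$ be greedy at every state, and set $\hat\Delta(h,s,a)=\hat V_h(s)-\hat Q_h(s,a)$.

Return $\hat\pi$. If a linear program is infeasible or a required label is missing, stop with an arbitrary answer.

### 2.1 Properties

**Theorem 2.2.** Algorithm 1 runs in polynomial time. With probability at least $1-\delta$, it returns an $\varepsilon$-optimal deterministic policy after

$$
O\!\left(JH^3\,C(M,\varepsilon)\Big(\sqrt{SH}\,\iota+SH\log K\Big)+\frac{JS^5A^3H^7\iota}{\varepsilon}\right) \tag{4}
$$

episodes. A variant that enumerates $\Pi$ satisfies the same bound with $\sqrt{SH}\,\iota$ replaced by $\iota$.

The proofs for this section are in Appendix B. For comparison, take $H=A=2$, a constant gap at the first stage, and $S$ equally likely states at the second. If all second-stage gaps are zero, then $C=O(\varepsilon^{-2})$, while the complexity of MOCA, as stated in [7], is $\Omega(S\varepsilon^{-2})$. If they all equal $S\varepsilon\le1$, then $C=O(\varepsilon^{-2}/S)$, while that of PRINCIPLE is $\Omega(\varepsilon^{-2})$.

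The method also handles exact identification, the objective studied in [4].

**Corollary 2.3.** If $P$ is known, there is a polynomial-time $(0,\delta)$-correct algorithm with the following guarantee. Suppose $\Delta_{\min}:=\min\{\Delta(\pi):\pi\in\Pi,\ p^\pi\neq p^\star\}>0$. Then, with probability at least $1-\delta$, it uses at most $O(J)$ times the bound (4), evaluated at $\varepsilon=\min\{\Delta_{\min},1\}/4$ with $C(M,0)$ in place of $C(M,\varepsilon)$.

## 3 Limits of polynomial-time identification

We now show that the exponent $1/2$ cannot be improved by any efficient algorithm, whether or not it uses elimination.

**Assumption (H).** Some problem in NP has no bounded-error randomized algorithm running in time $2^{(\log n)^{O(1)}}$.

This assumption is weaker than the randomized exponential time hypothesis.

**Theorem 3.1.** Assume (H). Let $g=g(S)\le1/8$ and $\delta=\delta(S)\le2^{-8}$ be powers of $1/2$, computable in time $\mathrm{poly}(S)$, with $1/g$ and $\log(1/\delta)$ at most $\mathrm{poly}(S)$. Let $\varepsilon=g/4$ or $\varepsilon=0$. Consider any polynomial-time $(\varepsilon,\delta)$-correct algorithm, which may receive $P$ as input. There is a sequence of MDPs with $S\to\infty$, $A=2$, $H\le\log^2S$, means in $[1/4,3/4]$ and a unique optimal occupancy, on which

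$$
g^{-2}\le C\le S^{o(1)}g^{-2}\qquad\text{and}\qquad\mathbb P\Big(\tau>S^{1/2-o(1)}\,C\log(1/\delta)\Big)>\frac12 .
$$

The freedom in $g$ and $\delta$ prevents the loss from being hidden in lower-order terms. A small $g$ makes any term $\mathrm{poly}(K,\log(1/\delta))/\varepsilon$ negligible. A small $\delta$ does the same for any term $\mathrm{poly}(K,1/\varepsilon)$.

The other leading term of (4) is needed for statistical reasons, by a standard Assouad argument.

**Proposition 3.2.** Let $0<\varepsilon\le1/32$ and $\delta<1/8$. For every $S$ and every $(\varepsilon,\delta)$-correct algorithm, some MDP with $H=A=2$ has $4\varepsilon^{-2}\le C\le8\varepsilon^{-2}$ and $\mathbb P(\tau>2^{-13}SC)>1/8$.

Together, these results give the optimal exponent across confidence levels. Let $S$ range over powers of two, and let $\varepsilon=S^{-6}$ and $\delta=2^{-\lceil8S^b\rceil}$ for a rational $b\ge0$. Consider the MDPs with $A=2$, $H\le\log^2S$ and $C\ge\varepsilon^{-2}/16$, on which the horizon factors in (4) are $S^{o(1)}$ and its last term is negligible. The *overhead* of a correct algorithm is the least $\omega$ such that $\mathbb P(\tau\le\omega\,C\log(1/\delta))\ge0.9$ on all of them.

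**Corollary 3.3 (Price of polynomial time).** Algorithm 1 has overhead at most $S^{\max\{1/2,\,1-b\}+o(1)}$. Under (H), every correct polynomial-time algorithm has overhead at least $S^{\max\{1/2,\,1-b\}-o(1)}$ for infinitely many $S$. Without a time limit, overhead $S^{\max\{0,\,1-b\}+o(1)}$ is attainable.

### 3.1 A hashing game

We will encode a formula as an MDP. If the formula is satisfiable, some policies concentrate on about $\sqrt S$ final states. If it is far from satisfiable, every policy spreads over nearly $S$ of them. The usual route from two-prover games to quadratic programs [15] gives only subpolynomial gaps, so a different construction is needed.

Ours borrows the clause–variable game, hash trees [16], the fresh field elements of the sum-check protocol [17], the use of collision probabilities [18], and shifted solutions that cover all outcomes [19]. Its new feature is that every node of the tree is hashed again in every round and remembers all its earlier hashes.

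Call a 3-CNF formula $\varphi$ *far* if every assignment falsifies at least $1/9$ of its clauses. It is NP-hard to distinguish satisfiable formulas from far ones [20]. Let $t$ be the least integer such that $\varphi$ has at most $2^t$ variables and at most $2^t$ clauses. We take $t$ large and set

$$
q=2^t,\qquad m=t^2,\qquad B=20t^3,\qquad R=t^7 .
$$

Let $\mathbb F$ be the field with $q$ elements. For $z\in\mathbb F$ and $U\in\mathbb F^l$, let $\mathrm{hash}_z(U)=\sum_{i=1}^lU_iz^i$. Place the variables on distinct leaves of a complete binary tree of height $t$. The game has one player, who sees all past moves.

**Part 1.** For $b=1,\dots,B$:

1. Chance draws a uniform clause.
2. The player writes a value for the variable in each of its three positions. A triple that falsifies the clause is replaced by a fixed satisfying one.
3. Chance draws a uniform position. Let $v_b$ be its variable and $\beta_b$ its value.

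*Path $b$* consists of the $t+1$ nodes from $v_b$ to the root. Each path stores its own string in $\mathbb F^m$ at each of its nodes. The leaf string is $(\beta_b,0,\dots,0)$, and the others start at zero.

**Part 2.** For $i=1,\dots,m$:

1. The player writes a shift $c_i\in\mathbb F$. For each non-root node of each path, the player also writes an arbitrary string in $\mathbb F^m$ for the sibling of that node.
2. Chance draws a uniform key $z_i\in\mathbb F$.
3. Set $w_i=c_i+\mathrm{hash}_{z_i}(\text{concatenation of the }B\text{ root strings})$.
4. On every path, set coordinate $i$ of each non-leaf string to $\mathrm{hash}_{z_i}(\text{left child's string},\text{right child's string})$. The off-path child contributes the string written in step 1. These updates are simultaneous and use the strings as they were before this step.

The output is $o=(z,w)\in\mathcal O:=\mathbb F^m\times\mathbb F^m$.

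**Lemma 3.4.**

(i) If the player writes uniformly random bits, $o$ is uniform on $\mathcal O$.

(ii) If $\varphi$ is satisfiable, there is a map $f:\mathbb F^m\to\mathbb F^m$ such that, for every $c\in\mathbb F^m$, some deterministic strategy always outputs $w=c+f(z)$.

(iii) If $\varphi$ is far, every strategy satisfies $|\mathcal O|\sum_o\mathbb P(o)^2\le\theta:=1+(2Bm)^mq^t$.

For the strategies in (ii), the quantity bounded in (iii) equals $q^m=2^{t^3}$, whereas $\theta=2^{O(t^2\log t)}$. The reason for the gap is that a far formula makes the bits $\beta_b$ unpredictable. In an ordinary hash tree, one lucky key would erase that unpredictability. Here a lucky key only delays its arrival at the root by one round.

### 3.2 The hard instances

Cut the game into $\ell=O(t^9)$ stages. In each, the player writes one bit, which is ignored if none is called for, and chance then makes its draw, if any. A transcript has $O(t^9)$ bits.

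The MDP $M_\varphi$ has actions $0$ and $1$.

- At $s_1$, action 0 has mean $1/2$ and leads to an absorbing *safe* state. There, actions 0 and 1 have means $1/2$ and $1/4$.
- At $s_1$, action 1 (*entering*) has mean $1/2-g$ and starts $R$ successive plays of the game. The state consists of the outputs of the finished plays and the transcript of the current play. When a play ends, only its output is kept.
- One last action is taken in the final state $(o_1,\dots,o_R)$. All means not yet specified are $1/2$.

Discarding transcripts makes their size negligible. Indeed, let $\Gamma=q^{mR}=2^{t^{10}}$, so that $|\mathcal O|^R=\Gamma^2$. After padding with unreachable states, $S$ is a power of two and

$$
S=\Gamma^2\,2^{O(t^9)},\qquad\Gamma=S^{1/2-o(1)},\qquad H=R\ell+2=O(t^{16})\le\log^2S. \tag{5}
$$

The MDP can be written down in time $\mathrm{poly}(S)$. Its optimal occupancy always plays action 0, and every $\pi\in\Pi$ with a different occupancy has $\Delta(\pi)\ge g$.

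**Lemma 3.5.** Take $g,\delta,\varepsilon$ as in Theorem 3.1 and let $T_0=\Gamma\log_2(1/\delta)/(32g^2)$.

(i) If $\varphi$ is far, then $g^{-2}\le C(M_\varphi,\varepsilon)\le2^{O(t^9\log t)}g^{-2}$.

(ii) If $\varphi$ is satisfiable, every $(\varepsilon,\delta)$-correct algorithm has $\mathbb P(\tau\le T_0)\le0.26$ on $M_\varphi$.

An algorithm that stops early on the far instances therefore decides satisfiability. The proofs are in Appendix C. They apply equally to quasi-polynomial-time learners, and to learners that sample arbitrary triples from a generative model.

## 4 Conclusion

For tabular policy identification, polynomial time costs a factor $S^{1/2\pm o(1)}$ relative to the instance-dependent lower bound, in the worst case and up to horizon factors. Implicit elimination attains this factor, and under (H) no method improves it. In particular, the combination of optimality and efficiency obtained in [4] does not extend to all problems whose answer is computable by dynamic programming.

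We did not optimize the powers of $H$ or the $1/\varepsilon$ term in (4). It remains open whether $\mathrm{NP}\not\subseteq\mathrm{BPP}$ suffices for the exponent $1/2$, and what the exponent is at a fixed horizon.

# Appendix

## A Proofs of Section 1

We use the usual change of measure [21, Lemma 1], together with $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$. Suppose $M$ and $M'$ differ only in their means $r$ and $r'$. Let $N(x)$ count the visits to $x$ up to a stopping time with finite mean under $M$. If $E$ is determined by that time and $\mathbb P_{M'}(E)\le\delta$, then

$$
\frac12\sum_x\mathbb E_M[N(x)]\,(r(x)-r'(x))^2\ \ge\ \mathbb P_M(E)\log\frac1\delta-\log2. \tag{6}
$$

For each $x$, let $\bar p^x\in\Omega$ maximize coordinate $x$, and let $\bar u(x)=\bar p^x(x)$. Note that $|p^\pi(x)-p^\star(x)|\le\bar u(x)$. Taking $\rho=K^{-1}\sum_x\bar p^x$ in (1) gives $\|p^\pi-p^\star\|_{1/\rho}^2\le K\|p^\pi-p^\star\|_1$, and hence

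$$
C\le2HK/\varepsilon^2. \tag{7}
$$

**Proof of Proposition 1.3.** Assume $\mathbb E[\tau]<\infty$ and let $L=\log(1/(4\delta))$. The expected counts at time $\tau$ satisfy the flow equations of $P$, so they lie in $\mathbb E[\tau]\,\Omega$. Thus

$$
n:=\frac{\mathbb E[N]}L+\frac{16K}\varepsilon\sum_x\bar p^x\ \in\ T\Omega,\qquad T=\frac{\mathbb E[\tau]}L+\frac{16K^2}\varepsilon .
$$

Fix $\pi\in\Pi$. Let $d=p^\pi-p^\star$, and let $d'$ be its restriction to $\{x:n(x)\ge16\}$. Every other $x$ has $\bar u(x)<\varepsilon/K$ and $d(x)^2/n(x)\le\varepsilon\bar u(x)/(16K)$. So $\|d-d'\|_{1/n}^2\le\varepsilon^2$.

Suppose $\|d'\|_{1/n}>\Delta(\pi)+2\varepsilon$. Then some multiple $v$ of $d'/n$ satisfies $\sum_xn(x)v(x)^2<1$ and $\langle d,v\rangle>\Delta(\pi)+2\varepsilon$. Since $|v|\le1/4$, both $r+v$ and $r-v$ are valid mean vectors.

No occupancy $p$ is $\varepsilon$-optimal for both. Otherwise, adding $\langle p^\pi-p,r+v\rangle\le\varepsilon$ to $\langle p^\star-p,r-v\rangle\le\varepsilon$ would give $\langle d,v\rangle\le\Delta(\pi)+2\varepsilon$. So for one of the two models, the answer is wrong in that model with $\mathbb P_M$-probability at least $1/2$. The left side of (6) is then below $L/2$ and the right side is at least $L/2$, a contradiction.

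Therefore $\|d\|_{1/n}^2\le5(\Delta(\pi)+\varepsilon)^2$ for every $\pi$, which gives $C\le5T$. ∎

## B Proofs of Section 2

### B.1 Proof of Lemma 2.1

Let $\lambda=\kappa/(2H)$ and $\nu=\lceil16H^2S^2\iota/(\kappa\eta)\rceil$. We build the rows of $\hat P$ stage by stage. For $x$ at stage $h$, both $u(x)$ and $\pi^x$ can be computed from earlier rows.

If $\nu u(x)<8\iota$, set the row of $x$ to zero. Otherwise play $\pi^x$ for $\nu$ episodes. If the earlier rows satisfy $\hat P\le P$, each episode visits $x$ with probability at least $u(x)$. By Chernoff's bound there are at least $\nu_x=\lceil\nu u(x)/2\rceil$ visits, except with probability $e^{-\iota}$. If there are fewer, set the row to zero.

Let $\tilde P(\cdot\mid x)$ be the empirical law of the first $\nu_x$ transitions, and let $\zeta_x=2\iota/(\lambda\nu_x)$. By Bernstein's inequality, except with probability $2Se^{-\iota}$, every entry of this row satisfies

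$$
|\tilde P-P|\le\sqrt{2P\iota/\nu_x}+2\iota/(3\nu_x)\le\lambda P+\zeta_x .
$$

Set $\hat P=(\tilde P-\zeta_x)_+/(1+\lambda)$ on this row. Then $(1-2\lambda)P-2\zeta_x\le\hat P\le P$. So with probability at least $1-3KSe^{-\iota}$, all rows, including the zero ones, satisfy $\hat P\le P$ and

$$
u(x)\big[(1-2\lambda)P(s'\mid x)-\hat P(s'\mid x)\big]\le8\iota/(\lambda\nu).
$$

The inequality $\hat p^\pi\le p^\pi$ follows at once. For the other one, fix $\pi\in\Pi$ and write $p_h,\hat p_h$ for its state occupancies. Summing over the $S$ triples $x=(h,s,\pi_h(s))$,

$$
\begin{aligned}
(1-2\lambda)^hp_{h+1}(s')-\hat p_{h+1}(s')
={}&\sum_x\big[(1-2\lambda)^{h-1}p_h(s)-\hat p_h(s)\big](1-2\lambda)P(s'\mid x)\\
&+\sum_x\hat p_h(s)\big[(1-2\lambda)P(s'\mid x)-\hat P(s'\mid x)\big].
\end{aligned}
$$

Let $e_h=\sum_s[(1-2\lambda)^{h-1}p_h(s)-\hat p_h(s)]_+$. Since $\hat p_h(s)\le u(x)$, we get $e_1=0$ and $e_{h+1}\le e_h+8S^2\iota/(\lambda\nu)$. Hence $e_h\le\eta$. Finally, $(1-2\lambda)^{h-1}\ge1-\kappa$. ∎

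### B.2 Proof of Theorem 2.2

Assume (2). We prove by induction that, at the start of phase $j$,

$$
|\hat\Delta(\pi)-\Delta(\pi)|\le\tfrac12(\Delta(\pi)+\varepsilon_j)\qquad\text{for all }\pi\in\Pi. \tag{$I_j$}
$$

The statement $(I_0)$ holds because $\hat\Delta=0$ and $\Delta(\pi)\le H\le\varepsilon_0$. Since $\hat\Delta(\hat\pi)=0$, $(I_j)$ implies

$$
\Delta(\hat\pi)\le\varepsilon_j,\qquad\tfrac12(\Delta(\pi)+\varepsilon_j)\le W(\pi)\le\tfrac32(\Delta(\pi)+\varepsilon_j). \tag{8}
$$

**Lemma B.1.** Under (2) and $(I_j)$, some $n^\star\in144C\,\hat\Omega$ satisfies $\|y^\pi\|_2\le W(\pi)$ for all $\pi\in\Pi$. Moreover, a linear program of polynomial size finds $n\in T\hat\Omega$ that satisfies (3), with $T\le576C$.

*Proof.* Write the minimizer $\rho$ of (1) as a mixture of the $p^\pi$. Let $\rho'$ be the same mixture of the $\hat p^\pi$, so that $\rho'\ge(1-\kappa)\rho-\eta$. Put

$$
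\hat\rho=\tfrac12\rho'+\tfrac1{2K}\textstyle\sum_x\hat p^{\pi^x}\in\hat\Omega .
$$

On $D$ we have $u(x)/K\ge\eta$, so $\hat\rho\ge\rho/4$ and $\hat\rho>0$ there. Since $p^{\hat\pi}$ vanishes on $D$, the triangle inequality and (8) give

$$
\sum_{x\in D}\frac{\hat p^\pi(x)^2}{\hat\rho(x)}\le4\|p^\pi-p^{\hat\pi}\|_{1/\rho}^2\le4C\big(\Delta(\pi)+\Delta(\hat\pi)+2\varepsilon\big)^2\le144C\,W(\pi)^2 .
$$

Take $n^\star=144C\hat\rho$. Each $y^\pi$ has at most $SH$ nonzero entries, so $n^\star$ also satisfies (3).

We now write the program. The condition $n\in T\hat\Omega$ consists of nonnegativity and the flow equations of $\hat P$ with initial mass $T$. Introduce variables $\mu(x)$ for $x\in D$, and require

$$
\max_{\pi\in\Pi}\ \sum_x\hat p^\pi(x)\big(f(x)-\hat\Delta(x)\big)\le\varepsilon_j
$$

for $f=\mu\mathbf 1_D/k$ and for each $f=\mu(x)\mathbf 1_{\{x\}}$, $x\in D$. By dynamic programming, each of these at most $K+1$ conditions holds exactly when there are numbers $v_h(s)$ with $v_{H+1}=0$, $v_1(s_1)\le\varepsilon_j$ and

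$$
v_h(s)\ge f(x)-\hat\Delta(x)+\sum_{s'}\hat P(s'\mid x)v_{h+1}(s')\qquad\text{for all }x=(h,s,a).
$$

These constraints are linear. They imply (3) provided that $n(x)\ge\mu(x)^{-2}$.

Let $I$ be the smallest interval containing $[\varepsilon/\sqrt{288HK},\,5H/(K\eta)]$ whose endpoints are powers of two. Let $\psi$ interpolate $\mu\mapsto\mu^{-2}$ linearly between the powers of two in $I$. It is convex, has logarithmically many pieces, and satisfies $\mu^{-2}\le\psi(\mu)\le4\mu^{-2}$. Add the linear constraints $\mu(x)\in I$ and $n(x)\ge\psi(\mu(x))$, and minimize $T$.

The point $n=4n^\star$, $\mu=(n^\star)^{-1/2}$ is feasible. Only $\mu(x)\in I$ needs checking. By (7), $n^\star(x)\le288HK/\varepsilon^2$. By (3) and (8), $\mu(x)\le W(\pi^x)/u(x)\le5H/(K\eta)$. ∎

**Lemma B.2.** Given a past on which (2) and $(I_j)$ hold, $(I_{j+1})$ holds with probability at least $1-3Ke^{-\iota}$.

*Proof.* Let $\hat\pi$ be the reference policy of phase $j$, and let $\alpha(h,s,a)=Q_h^{\hat\pi}(s,a)-V_h^{\hat\pi}(s)$ be its true advantage. Then $|\alpha|\le H$. The performance difference identity [Kakade and Langford, *ICML* 2002] states that

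$$
\langle p^\pi,\alpha\rangle=\Delta(\hat\pi)-\Delta(\pi).
$$

We claim that, with the stated probability,

$$
|\langle\hat p^\pi,\hat\alpha\rangle-\langle p^\pi,\alpha\rangle|\le\tfrac18(\Delta(\pi)+\varepsilon_j)\qquad\text{for all }\pi\in\Pi. \tag{9}
$$

We split the error into four parts, each at most $(\Delta(\pi)+\varepsilon_j)/32$.

*Noise.* We have $n'\in T'\hat\Omega$, and $n'(x)\ge8\iota$ on $D$. The occupancy of $\bar\pi$ under $\hat P$ is $n'/T'$, so its true occupancy is at least that. By Chernoff's bound, except with probability $2Ke^{-\iota}$, each label $x\in D$ occurs at least $n'(x)\ge\Lambda n(x)$ times in both of its batches.

Condition on all labels, and suppose this event holds. The recorded returns are independent. Each is a variable in $[0,H]$ plus independent Gaussian noise of variance at most $H$, so it is sub-Gaussian with variance proxy $2H^2$. Let $\xi(x)=\hat\alpha(x)-\alpha(x)$ before rounding. The variables $Z(x)=\sqrt{n(x)}\,\xi(x)$, $x\in D$, are independent and centered, with proxy $4H^2/\Lambda$.

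There are at most $(3K)^k$ vectors $y\in\{-1,0,1\}^D$ with at most $k$ nonzero entries. Each satisfies

$$
\mathbb P\big(\langle y,Z\rangle>\tfrac1{48}\big)\le\exp\Big(-\frac{\Lambda}{8\cdot48^2H^2k}\Big)\le e^{-\iota}(3K)^{-k}.
$$

Their convex hull is $\{y:\|y\|_\infty\le1,\ \|y\|_1\le k\}$, which contains every $\pm y^\pi/W(\pi)$ by (3). So except with probability $e^{-\iota}$, for all $\pi$,

$$
\Big|\sum_{x\in D}\hat p^\pi(x)\xi(x)\Big|=|\langle y^\pi,Z\rangle|\le\frac{W(\pi)}{48}\le\frac{\Delta(\pi)+\varepsilon_j}{32}.
$$

*Rounding.* Since $\|\hat p^\pi\|_1\le H$, rounding contributes at most $\varepsilon/32$.

*Additive model error.* Outside $D$, either $\alpha(x)=0$ or $\hat p^\pi(x)<K\eta$. Setting $\hat\alpha=0$ there costs at most $K^2H\eta$. By (2),

$$
|\langle\hat p^\pi-p^\pi,\alpha\rangle|\le\kappa\langle p^\pi,|\alpha|\rangle+KH\eta .
$$

The two terms in $\eta$ sum to at most $\varepsilon/32$.

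*Multiplicative model error.* It remains to bound $\kappa\langle p^\pi,|\alpha|\rangle$. Let $\pi^{(h)}$ follow $\pi$ before stage $h$ and $\hat\pi$ from stage $h$ on. The local gaps are nonnegative and vanish on the actions of $\hat\pi$, so $W(\pi^{(h)})\le W(\pi)$. Also $\alpha_+(h,s,a)\le V_h^\star(s)-V_h^{\hat\pi}(s)$. Using (8),

$$
\sum_{s,a}p^\pi(h,s,a)\,\alpha_+(h,s,a)\le\mathbb E_\pi\big[V_h^\star(s_h)-V_h^{\hat\pi}(s_h)\big]\le\Delta(\pi^{(h)})\le2W(\pi)\le3(\Delta(\pi)+\varepsilon_j).
$$

Now $|\alpha|=2\alpha_+-\alpha$ and $-\langle p^\pi,\alpha\rangle\le\Delta(\pi)$. Hence $\langle p^\pi,|\alpha|\rangle\le7H(\Delta(\pi)+\varepsilon_j)$. Multiplying by $\kappa=1/(224H)$ completes the proof of (9).

Let $F(\pi)=\langle\hat p^\pi,\hat\alpha\rangle$. By (9) and the performance difference identity, $|\max F-\Delta(\hat\pi)|\le\varepsilon_j/8$. Telescoping the Bellman equations of step 5 shows that the new gap estimate of $\pi$ is $\max F-F(\pi)$. It therefore differs from $\Delta(\pi)$ by at most

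$$
\Delta(\pi)/8+\varepsilon_j/4\le\tfrac12(\Delta(\pi)+\varepsilon_{j+1}).\qquad∎
$$

**End of the proof.** The total failure probability is at most $3K(S+J)e^{-\iota}\le\delta$. Outside the failure event, $(I_J)$ gives $\Delta(\hat\pi)\le\varepsilon$. Lemma 2.1 uses $O(S^5A^3H^7\iota/\varepsilon)$ episodes. Each phase uses $2H\lceil2T'\rceil=O(H\Lambda C+H\iota/\eta)$. Summing gives (4). Apart from sampling, the algorithm performs polynomially many backward inductions and $J$ linear programs, on rational data of polynomial length.

For the variant, minimize $T$ subject to $\|y^\pi\|_2\le W(\pi)$ for all $\pi$, and take $\Lambda=2^{15}H^2(\iota+SH\lceil\log3K\rceil)$. Lemma B.1 gives $T\le144C$. Each $\langle y^\pi,Z\rangle/W(\pi)$ now has proxy $4H^2/\Lambda$. A union bound over the $2A^{SH}\le(3K)^{SH}$ choices of policy and sign gives the same noise bound. The rest is unchanged. ∎

### B.3 Proof of Corollary 2.3

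For $i=1,2,\dots$, run Algorithm 1 with $\hat P=P$, accuracy $\varepsilon=2^{-i}$ and risk $\delta/(2i^2)$. With probability at least $1-\delta$, all runs satisfy $(I_J)$ and (4). After each run compute

$$
G=\min\{\hat\Delta(\pi):\pi\in\Pi,\ p^\pi\ne p^{\hat\pi}\}.
$$

By considering the first stage at which $\pi$ deviates, $G$ equals the minimum of $p_h^{\hat\pi}(s)\hat\Delta(h,s,a)$ over the states visited by $\hat\pi$ and $a\ne\hat\pi_h(s)$. It is therefore computable in polynomial time.

Stop when $G>\varepsilon/2$. An optimal policy has estimated gap at most $\varepsilon/2$, so the answer is then optimal. Once $\varepsilon<\Delta_{\min}/2$, we have $p^{\hat\pi}=p^\star$ and $G\ge(\Delta_{\min}-\varepsilon)/2>\varepsilon/2$, so the algorithm stops. Summing (4) over the runs, with $C(M,\varepsilon)\le C(M,0)$, gives the bound. Run $i$ plays at least $2^i$ episodes, so the time is polynomial in the sense of Definition 1.2. ∎

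## C Proofs of Section 3

We use the following product rule twice. For positive weights $\mu$ and a discrete variable $Y$, let $\chi_\mu(Y)=\sum_y\mathbb P(Y=y)^2/\mu(y)$. Suppose that, for every $i$, every conditional law of $Y_i$ given $Y_1,\dots,Y_{i-1}$ has $\chi_\mu\le\vartheta$. Summing out the last variable repeatedly gives

$$
\chi_{\mu^{\otimes l}}(Y_1,\dots,Y_l)\le\vartheta^l. \tag{10}
$$

### C.1 Proof of Lemma 3.4

**(i)** The vector $z$ is uniform. The vector $c$ is uniform and independent of all other moves, and $w-c$ is a function of those other moves. Hence $(z,w)$ is uniform.

**(ii)** Fix a satisfying assignment $\sigma$, extended by zero to the unused leaves. Give each leaf $v$ the string $(\sigma(v),0,\dots,0)$, and run the updates of Part 2 on the entire tree. The resulting strings at the start of round $i$ depend only on $z_1,\dots,z_{i-1}$.

The player answers according to $\sigma$ in Part 1. In Part 2 it writes the shifts $c_i$ and the true sibling strings. By induction on $i$, every path stores the true strings of its nodes. So $w-c$ is a function of $z$ alone, and this function does not depend on $c$.

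**(iii)** By convexity it suffices to treat deterministic strategies.

*Step 1: the leaf bits are unpredictable.* Consider one iteration of Part 1, played by any randomized strategy. The variable $v$ has a law $\mu$ that does not depend on the strategy. Let $\sigma(v)$ be the more likely value of $\beta$ given $v$. Then

$$
\sum_{v,\beta}\frac{\mathbb P(v,\beta)^2}{\mu(v)}\le\sum_v\max_\beta\mathbb P(v,\beta)=\mathbb P(\beta=\sigma(v))\le\frac{26}{27}.
$$

For the last inequality, $\sigma$ falsifies the drawn clause with probability at least $1/9$. In that case the player's triple disagrees with $\sigma$ in at least one of the three positions.

Now let $Y$ be the transcript of Part 1, and write $v=(v_b)_b$ and $\beta=(\beta_b)_b$. The $v_b$ are i.i.d. with law $\mu$. Let $Y'$ be a second transcript with the same $v$, conditionally independent of $Y$ and with the same conditional law. By (10),

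$$
\mathbb P(\beta=\beta')=\sum_{v,\beta}\frac{\mathbb P(v,\beta)^2}{\mathbb P(v)}\le(26/27)^B\le2^{-t^3}=q^{-m}.
$$

*Step 2: two runs with the same keys.* The output $w$ is a function $w(Y,z)$, and $z$ is uniform and independent of $Y$. Take $z$ independent of $(Y,Y')$ and put $w'=w(Y',z)$. By Jensen's inequality,

$$
|\mathcal O|\sum_o\mathbb P(o)^2=q^m\,\mathbb E_z\sum_w\mathbb P(w\mid z)^2\le q^m\,\mathbb E_{z,v}\sum_w\mathbb P(w\mid z,v)^2=q^m\,\mathbb P(w=w'). \tag{11}
$$

*Step 3: a difference climbs the tree.* Fix $Y,Y'$ and an index $b$ with $\beta_b\ne\beta_b'$. Path $b$ has the same nodes in both runs. Let $j_i$ be the greatest height at which its strings differ between the runs after $i-1$ rounds. This is well defined because the leaf strings differ. It is nondecreasing in $i$, because round $i$ only changes coordinates that were zero in both runs.

Call round $i$ *lucky* if $j_{i+1}=j_i<t$, or if $j_i=t$ and $w_i=w_i'$. Everything written before the draw of $z_i$, in either run, is a function of $z_1,\dots,z_{i-1}$. Condition on these keys.

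- If $j_i<t$, the two inputs hashed at height $j_i+1$ are distinct elements of $\mathbb F^{2m}$. This holds whatever siblings were written, because the on-path child occupies the same half of both inputs. At most $2m$ keys give equal hashes, and every other key gives $j_{i+1}>j_i$.
- If $j_i=t$, then $w_i-w_i'$ is a nonconstant polynomial in $z_i$ of degree at most $Bm$. It has at most $Bm$ roots.

So each round is lucky with conditional probability at most $Bm/q$. If $w=w'$, every round that is not lucky increases $j_i$, so at least $m-t$ rounds are lucky. A union bound over the sets of $m-t$ rounds gives

$$
\mathbb P(w=w'\mid Y,Y')\le2^m(Bm/q)^{m-t}.
$$

Together with Step 1, this bounds (11) by $1+2^m(Bm)^{m-t}q^t\le\theta$. ∎

### C.2 Proof of Lemma 3.5

**(i)** Let $\rho$ be the occupancy of the uniformly random policy, and let $\pi\in\Pi$ be a policy that enters. Consider a stage at which $i\le R$ plays are finished. A triple at this stage consists of the outputs $\mathbf o\in\mathcal O^i$, a partial transcript $y$ (empty if $i=R$) and an action $a$.

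Let $\mathbb U(y,a)$ be the probability of $(y,a)$ when the player writes uniform bits. By Lemma 3.4(i),

$$
\rho(\mathbf o,y,a)=\tfrac12|\mathcal O|^{-i}\,\mathbb U(y,a).
$$

The pair $(y,a)$ contains at most $\ell$ bits of the player, so $\mathbb P_\pi(y,a\mid\mathbf o)\le2^\ell\,\mathbb U(y,a)$. This stage therefore contributes to $\|p^\pi\|_{1/\rho}^2$ at most

$$
2^{\ell+1}|\mathcal O|^i\sum_{\mathbf o}\mathbb P_\pi(\mathbf o)^2\le2^{\ell+1}\theta^i .
$$

The last inequality follows from (10) and Lemma 3.4(iii), since $\pi$ acts as a strategy for each play once the earlier outputs are fixed.

The first stage contributes 2, so $\|p^\pi\|_{1/\rho}^2\le H2^{\ell+1}\theta^R$. A policy that does not enter, including the optimal one, has $\|p^\pi\|_{1/\rho}^2\le4H$. Occupancies are nonnegative, so $\|p^\pi-p^\star\|_{1/\rho}^2\le\|p^\pi\|_{1/\rho}^2+\|p^\star\|_{1/\rho}^2$. Since $\Delta(\pi)\ge g$ whenever $p^\pi\neq p^\star$,

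$$
C\le g^{-2}H\big(4+2^{\ell+1}\theta^R\big)=2^{O(t^9\log t)}g^{-2}.
$$

For the lower bound, take any entering policy. Its gap is $g$, and for every $\rho\in\Omega$ the first stage contributes at least 4 to the numerator in (1). So $C\ge4/(g+\varepsilon)^2\ge g^{-2}$.

**(ii)** For $\mathbf c=(c^1,\dots,c^R)\in(\mathbb F^m)^R$, let $\mathcal T_{\mathbf c}$ be the set of final states $((z^i,w^i))_{i\le R}$ with $w^i=c^i+f(z^i)$ for every $i$. These $\Gamma$ sets are disjoint. By Lemma 3.4(ii), each is reached with probability one by some policy in $\Pi$.

Run the algorithm on $M=M_\varphi$ for $\min\{\tau,T_0\}$ episodes. Some $\mathcal T_{\mathbf c}$ receives at most $T_0/\Gamma$ visits in expectation. Obtain $M'$ by raising the means of both actions on $\mathcal T_{\mathbf c}$ at stage $H$ by $2g$. The transitions do not change.

Let $E$ be the event that $\tau\le T_0$ and the returned policy enters with probability less than $1/2$. In $M'$ the optimal value is $H/2+g$, and such a policy has value less than $H/2+g/2$. Hence $\mathbb P_{M'}(E)\le\delta$. By (6) and $\delta\le2^{-8}$,

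$$
\mathbb P_M(E)\le\frac{2g^2T_0/\Gamma+\log2}{\log(1/\delta)}\le\frac1{16\log2}+\frac18\le\frac14 .
$$

In $M$, a policy that enters with probability at least $1/2$ has gap at least $g/2>\varepsilon$. So $\mathbb P_M(\tau\le T_0)\le1/4+\delta\le0.26$. ∎

### C.3 Proof of Theorem 3.1

Suppose that $\mathbb P(\tau\le T_0)\ge1/2$ on $M_\varphi$ for every far formula with $t$ large enough. Given a formula, build $M_\varphi$ and simulate the algorithm for at most $T_0$ episodes, cutting it off at its polynomial time bound. Answer "far" if it stops.

The simulation reads only $\mathrm{poly}(S)$ digits of Gaussian variables with rational means. These can be generated in time $\mathrm{poly}(S)$ with total variation error at most $0.01$ overall. Since $T_0\le\mathrm{poly}(S)$, the whole procedure takes time $\mathrm{poly}(S)=2^{O(t^{10})}$, which is quasi-polynomial in the size of the formula.

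By Lemma 3.5(ii), it answers "far" with probability at most $0.27$ on satisfiable formulas. On far formulas it does so with probability at least $0.48$. A constant number of repetitions separates the two cases, which contradicts (H) by [20].

Hence there are far formulas with arbitrarily large $t$ on which $\mathbb P(\tau>T_0)>1/2$. For these, Lemma 3.5(i) and (5) give $g^{-2}\le C\le S^{o(1)}g^{-2}$ and $T_0\ge S^{1/2-o(1)}C\log(1/\delta)$. ∎

### C.4 Proof of Proposition 3.2

Both first-stage actions have mean $1/2$ and lead to a uniform state. In state $s$ at the second stage, the two means are $1/2$ and $1/2+8\varepsilon\sigma_s$, where $\sigma\in\{-1,1\}^S$. The uniform policy gives $C\le8/\varepsilon^2$. Changing only the first action of the optimal policy gives $C\ge4/\varepsilon^2$.

Let $T=S/(1024\varepsilon^2)$. If the algorithm has not stopped after $\lfloor T\rfloor$ episodes, interrupt it and return a fixed policy. Let $e$ be the average, over states, of the probability that the returned policy plays the worse action. Its gap is $8\varepsilon e$.

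Flipping one sign $\sigma_s$ changes the law of the observations by a divergence of at most $(T/S)(16\varepsilon)^2/2=1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. Averaging over $s$ and a uniform $\sigma$ gives $\mathbb E[e]\ge3/8$.

If $\mathbb P(\tau>T)\le1/8$ held for all $\sigma$, correctness would give $\mathbb E[e]\le1/8+\delta+1/8<3/8$. So some $\sigma$ has $\mathbb P(\tau>T)>1/8$. Finally, $T\ge2^{-13}SC$. ∎

### C.5 Proof of Corollary 3.3

On this class, $H$, $J$, $\log K$ and $\iota/\log(1/\delta)$ are all $S^{o(1)}$, and $\log(1/\delta)=\Theta(S^b)$. Since $\varepsilon=S^{-6}$ and $C\ge\varepsilon^{-2}/16$, the last term of (4) is at most $S^{-1+o(1)}C\log(1/\delta)$. Both upper bounds now follow from Theorem 2.2.

The instances of Theorem 3.1 with $g=4\varepsilon$ belong to the class and force overhead $S^{1/2-o(1)}$ for infinitely many $S$. Those of Proposition 3.2 also belong to it and force overhead $\Omega(S^{1-b})$ for all large $S$. ∎
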